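# A short proof for stationary multi-choice bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of the theorem of Bergemann and Välimäki that the Gittins index $k$-rule is optimal in a discounted bandit with infinitely many independent, ex ante identical arms and bounded, positive mean rewards. One telescoping identity yields both the upper bound on the value and the fact that the rule attains it. Neither the Gittins index theorem nor any result on optimal stopping is used.

*JEL classification:* D81; D83

*Keywords:* Multi-armed bandits; Gittins index; Multiple plays; Stationary bandits

## 1. Introduction

Index rules can fail when several arms of a bandit are operated at once. Bergemann and Välimäki (2001) showed that an unlimited supply of identical untried arms removes the difficulty. With $k$ slots, it is optimal to keep each arm until its index falls below the index $m_0$ of an untried arm, and the value is $km_0/(1-\delta)$. Their proof consists of two separate arguments. The payoff of the rule is derived from the index theorem for $k=1$, which Banks and Sundaram (1992) studied with denumerably many arms. The upper bound is proved by contradiction. An arbitrary policy is replaced by a randomized one that depends only on time and the state of one arm, this policy is embedded in an auxiliary two-armed bandit, and the existence of a stationary solution of that bandit is invoked.

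The aim of this note is to replace both arguments with one calculation. We charge $m_0$ for every use of an arm and show that, under any policy, an arm's expected net earnings equal its initial worth less a sum of nonnegative losses. Applied to stopping rules, this identity shows that an untried arm is worth zero and that the index rule incurs no loss. Summed over the arms, it gives the theorem. Beyond elementary integration, the only tool is the contraction mapping theorem.

The ingredients are classical. The one-arm equation below is the retirement problem of Whittle (1980), shifted by a constant. Charging for the use of an arm is the idea behind the proof of Weber (1992) and the Lagrangian relaxation of Whittle (1988); see Scully and Terenin (2025) for a comparison of proofs of the index theorem. We know of no other published proof of the theorem considered here, but either method can be adapted to it. Such an adaptation rests on two facts about a single arm: pausing and resuming the arm cannot improve on its index, and the index is attained by stopping when it first falls below its initial level. Our simplification is that neither fact has to be cited or proved in advance, since both are instances of the identity that proves the theorem.

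The closest work in method is Katehakis et al. (2026). In a search problem with infinitely many populations and one sample per period, they use an additive upper bound to show that discarded populations need not be revisited. They also verify the restart formula of Katehakis and Veinott (1987) for the index by telescoping. Writing the shortfall of a policy as a sum of one-period losses is a standard device in dynamic programming, which Vu et al. (2026) apply to an index rule for Pandora's box.

## 2. Basic model

Periods are $t=0,1,\dots$, arms are $i\in\mathbb N$, and the discount factor is $\delta\in(0,1)$. The state $\pi^i_t$ of arm $i$ lies in a measurable space, and every arm starts in the same state $p_0$. An arm operated in state $p$ pays the expected reward $r(p)$ and moves according to a transition kernel $Q$. An idle arm pays nothing and keeps its state. The function $r$ is measurable, bounded and positive.

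A *policy* $A$ selects a set $A_t\subset\mathbb N$ with $|A_t|\le k$ in each period. It may use the whole observed history and may randomize. Let $\mathcal F_t$ be the information available once $A_t$ has been selected, and write $Qf(p)=\int f(q)\,Q(p,dq)$. The arms are independent, so for bounded measurable $f$,

$$
\mathbb E\big[f(\pi^i_{t+1})\mid\mathcal F_t\big]=
\begin{cases}
Qf(\pi^i_t)&\text{if } i\in A_t,\\
f(\pi^i_t)&\text{if } i\notin A_t.
\end{cases}
\tag{1}
$$

The objective is to maximize

$$
V(A)=\mathbb E\sum_{t=0}^\infty\delta^t\sum_{i\in A_t}r(\pi^i_t).
$$

This includes the sampling model of Bergemann and Välimäki. There the state is the posterior on the arm's parameter $\theta$, the kernel is given by Bayes' rule, and $r(p)=\int\mathbb E[x\mid\theta]\,p(d\theta)$ is the conditional mean of the next reward $x$. Their assumptions $\inf_\theta\mathbb E[x\mid\theta]>0$ and $\sup_\theta\mathbb E[x\mid\theta]<\infty$ make $r$ positive and bounded. Non-Markov rewards with positive, bounded conditional means are also included, by taking an arm's own history as its state.

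A *stopping rule* is a policy for a single arm that operates it in the periods $t<\tau$ and never afterwards, where $1\le\tau\le\infty$ is a stopping time. The Gittins index of state $p$ is

$$
m(p)=\sup_{\tau}\frac{\mathbb E_p\sum_{t<\tau}\delta^t r(\pi_t)}{\mathbb E_p\sum_{t<\tau}\delta^t},
\tag{2}
$$

where the subscript $p$ denotes the initial state and the label of the arm is omitted. Put $m_0=m(p_0)$. Taking $\tau=1$ shows that $m_0\ge r(p_0)>0$.

The *Gittins index $k$-rule* starts with arms $1,\dots,k$. After each period it retains those operated arms whose index is at least $m_0$, and it fills the remaining slots with the untried arms of lowest label.

## 3. Optimality of the index rule

### 3.1. An example

The following example illustrates the accounting and is not used in the proof. Let $\delta=\frac12$, and let each arm pay either 4 forever or 1 forever, with equal probabilities. The best stopping rule keeps a good arm and drops a bad one, so $m_0=(\frac52+2)/(1+\frac12)=3$.

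At a charge of 3 per use, a good arm is worth 2 and an untried arm is worth 0. There are two ways to waste money. Operating a bad arm loses 2, and resting a good arm for one period loses $(1-\delta)\cdot2=1$. The index rule does neither and earns $m_0/(1-\delta)=6$ per slot. A policy that never switches makes only the first mistake and earns $6-\sum_{t\ge1}2^{-t}\cdot\frac12\cdot2=5$ per slot. A policy that always takes untried arms makes only the second and earns $6-\sum_{t\ge1}2^{-t}\cdot\frac t2\cdot1=5$.

### 3.2. Optimality with infinitely many identical arms

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

**Theorem 1** (Bergemann and Välimäki, 2001). *In the model of Section 2, the Gittins index $k$-rule is optimal, and its value is $km_0/(1-\delta)$.*

**Proof.** Since $|a^+-b^+|\le|a-b|$, the map $f\mapsto r-m_0+\delta Q(f^+)$ is a contraction on the bounded measurable functions with the supremum norm. Let $w$ be its fixed point:

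$$
w=r-m_0+\delta Q(w^+).
\tag{3}
$$

*Step 1: The identity.* Consider one arm, with any initial state $p$, under any policy. Let $I_t$ be the indicator that it is operated in period $t$, put $w_t=w(\pi_t)$, and define its *loss* by

$$
L_t=I_t\,w_t^-+(1-I_t)(1-\delta)\,w_t^+\ \ge 0 .
$$

Then

$$
I_t\big(r(\pi_t)-m_0\big)+L_t=w_t^+-\delta\,\mathbb E\big[w_{t+1}^+\mid\mathcal F_t\big].
$$

Indeed, by (1), this is equation (3) when $I_t=1$, and both sides equal $(1-\delta)w_t^+$ when $I_t=0$. Multiply by $\delta^t$, take expectations and sum over $t$. As $w$ is bounded, the right side telescopes to $w^+(p)$, so

$$
\mathbb E\sum_{t=0}^\infty\delta^tI_t\big(r(\pi_t)-m_0\big)=w^+(p)-\mathbb E\sum_{t=0}^\infty\delta^tL_t .
\tag{4}
$$

*Step 2: Apply it to stopping rules.* Under a stopping rule $L_0=w^-(p)$, so (4) gives

$$
\mathbb E_p\sum_{t<\tau}\delta^t\big(r(\pi_t)-m_0\big)\le w(p).
$$

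Equality holds for $\tau=\inf\{t\ge1:w_t<0\}$, because then $L_t=0$ for all $t\ge1$. Divide by $\mathbb E_p\sum_{t<\tau}\delta^t$, which lies in $[1,1/(1-\delta)]$, and take the supremum over $\tau$. By (2), the number $m(p)-m_0$ lies between $(1-\delta)w(p)$ and $w(p)$. Hence

$$
\operatorname{sign}w(p)=\operatorname{sign}\big(m(p)-m_0\big),\qquad\text{and in particular } w(p_0)=0.
\tag{5}
$$

*Step 3: Sum it over the arms.* Let $A$ be any policy and let $L^i_t$ be the loss of arm $i$. Add up (4) over $i$, with $p=p_0$. Sums and expectations may be interchanged, since $r$ is bounded, $|A_t|\le k$, and the losses are nonnegative. As $w(p_0)=0$, the result is

$$
V(A)=\mathbb E\sum_{t=0}^\infty\delta^t\Big(m_0|A_t|-\sum_iL^i_t\Big).
\tag{6}
$$

Since $m_0>0$, this is at most $km_0/(1-\delta)$. The $k$-rule has $|A_t|=k$. Each arm it operates has index at least $m_0$. Each arm it leaves idle is untried or abandoned, and so has index at most $m_0$. By (5) all its losses vanish, and it attains the bound. □

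The argument needs no prior knowledge of the index beyond its definition. For instance, (5) shows that $\{m\ge m_0\}=\{w\ge0\}$ is a measurable set, so the $k$-rule is a well-defined policy.

Because (6) is an equality, it also identifies every optimal policy.

**Corollary 1.** *A policy is optimal if and only if, almost surely and in every period, it fills all $k$ slots, operates no arm with index below $m_0$, and leaves idle no arm with index above $m_0$.*

**Proof.** By (6), a policy is optimal exactly when $|A_t|=k$ and $L^i_t=0$ almost surely for all $i$ and $t$. Now apply (5). □

The limit result of Bergemann and Välimäki for finitely many arms follows as well, with a rate. Let $V(k,N)$ be the optimal value when only arms $1,\dots,N$ are available. Let $\hat A$ be the $k$-rule modified to leave a slot empty when no untried arm remains.

**Corollary 2.** *For every $N$,*

$$
\big(1-\delta^{\lfloor N/k\rfloor}\big)\frac{km_0}{1-\delta}\le V(\hat A)\le V(k,N)\le\frac{km_0}{1-\delta}.
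$$

**Proof.** A policy for $N$ arms is also a policy for infinitely many, which gives the last inequality. The middle one holds by definition. As in Step 3, the rule $\hat A$ incurs no losses. It starts at most $k$ new arms per period, so it fills every slot when $t<\lfloor N/k\rfloor$. The first inequality now follows from (6). □

## 4. Switching costs

Suppose that $c\ge0$ is paid in period $t$ for each arm in $A_t\setminus A_{t-1}$, and $d\ge0$ for each arm in $A_{t-1}\setminus A_t$, where $A_{-1}=\emptyset$. We convert the exit cost into an entry cost and a flow payment, as in Banks and Sundaram (1994), and charge the entry cost only at an arm's first use, as in Bergemann and Välimäki (2001). Let the state record whether the arm has been used, so that only untried arms are in state $p_0$, and put

$$
\tilde r(p)=r(p)+(1-\delta)d-(c+d)\mathbf 1\{p=p_0\}.
$$

Let $\tilde V$ and $\tilde m_0$ be the objective and the initial index computed from $\tilde r$.

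**Theorem 2.** *With these switching costs, the Gittins index $k$-rule computed from $\tilde r$ is optimal if $\tilde m_0\ge0$. If $\tilde m_0<0$, it is optimal to operate no arm.*

**Proof.** Let $e_t=|A_t\setminus A_{t-1}|$. The number of exits in period $t$ is $e_t-|A_t|+|A_{t-1}|$, so the total discounted switching cost is

$$
\sum_{t=0}^\infty\delta^t\big((c+d)e_t-(1-\delta)d\,|A_t|\big).
$$

Every first use of an arm is an entry. The net payoff of $A$ is therefore at most $\tilde V(A)$, with equality if no arm enters twice, as is the case under the $k$-rule. The derivation of (5) and (6) did not use the positivity of $r$, so both apply to $\tilde r$. They give $\tilde V(A)\le\tilde m_0\,\mathbb E\sum_t\delta^t|A_t|$, with equality for the $k$-rule. Both claims follow. □

## 5. Conclusion

Once each use of an arm is charged at $m_0$, a policy can fall short of $km_0/(1-\delta)$ in just three ways. It can leave a slot empty, operate an arm whose index is below $m_0$, or rest an arm whose index is above $m_0$. Equation (6) gives the exact cost of each.

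The equation holds for any number of identical arms. An infinite supply is used at only one point: it lets the decision maker replace every failing arm at once, and so avoid all three costs together.

## References

Banks, J.S., Sundaram, R.K., 1992. Denumerable-armed bandits. Econometrica 60, 1071–1096.

Banks, J.S., Sundaram, R.K., 1994. Switching costs and the Gittins index. Econometrica 62, 687–694.

Bergemann, D., Välimäki, J., 2001. Stationary multi-choice bandit problems. Journal of Economic Dynamics and Control 25, 1585–1594.

Katehakis, M.N., Ross, S.M., Zhao, T., 2026. Finding a population having the better distribution: theory and sequential search. arXiv:2612.41060.

Katehakis, M.N., Veinott, A.F., 1987. The multi-armed bandit problem: decomposition and computation. Mathematics of Operations Research 12, 262–268.

Scully, Z., Terenin, A., 2025. The Gittins index: a design principle for decision-making under uncertainty. arXiv:2506.10872.

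Vu, L., Choi, J.B., Ravindran, B., Fu, Z., 2026. The staged Pandora's box: reservation indices for cost-aware staged search. arXiv:2611.02722.

Weber, R., 1992. On the Gittins index for multiarmed bandits. Annals of Applied Probability 2, 1024–1033.

Whittle, P., 1980. Multi-armed bandits and the Gittins index. Journal of the Royal Statistical Society B 42, 143–149.

Whittle, P., 1988. Restless bandits: activity allocation in a changing world. Journal of Applied Probability 25A, 287–298.
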